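\documentclass[11pt, notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\F}{\mathcal F}
\newcommand{\LIN}{\textnormal{LININT}}

\begin{document}

\title{Online Learning of Smooth Functions\\ for Every Loss and Every Symmetric Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functions $f:[0,1]\to\mathbb R$ with $\|f'\|_q\le 1$ can be learned online with a bounded sum of $p^{\text{th}}$ powers of errors exactly when $p,q>1$. Geneson and Zhou found the rate at which this sum blows up as $p\to1$ with $q\ge2$, and as $q\to1$ with $p=2$. We determine how far such results extend. For every nondecreasing loss $\varphi$ and every rearrangement-invariant norm constraint on $f'$, we give an explicit formula for the optimal worst-case total loss, sharp up to rescaling the class by an absolute constant. Our lower bound shows that, in this sense, linear interpolation is optimal for all of these problems at once. As consequences, the total loss under $\|f'\|_q\le1$ with $q>1$ is finite if and only if $\int_0^1\varphi(t)^2t^{-3}\,dt<\infty$, and for $p>1$ and convex $\Phi$ the total $p$-error under $\int\Phi(|f'|)\le1$ is finite if and only if $\Phi(y)=\Omega(y(\ln y)^{1/p})$. We also obtain the formula for a bounded number of trials, and we find the order of the $p$-error for polynomials of bounded degree when $1\le p\le2$.
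\end{abstract}

\section{Introduction}

Suppose that a learner must predict the height of a river from a rainfall reading, and that it is told the true height after each prediction. The total cost of its mistakes depends on how abruptly the height can vary with the reading, and on how much is charged for an error of a given size. For which combinations of these does the cost stay bounded forever, and how large can it be?

We study this question in the model of Kimber and Long \cite{kl}. An algorithm $A$ knows a class $\F$ of real functions on $[0,1]$, and a target $f\in\F$ is hidden from it. The terms of a sequence $\sigma=(x_0,\ldots,x_m)$ arrive one at a time. The algorithm answers $x_i$ with a guess $\hat y_i$ and is then shown $f(x_i)$. A \textit{loss} is any nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. The first trial is free, and the total loss is
\[ \mathscr L_\varphi(A,f,\sigma)=\sum_{i=1}^m\varphi(|\hat y_i-f(x_i)|). \]
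Let $\mathscr L_\varphi(A,\F)$ be its supremum over $f\in\F$ and finite $\sigma$, and let $\opt_\varphi(\F)=\inf_A\mathscr L_\varphi(A,\F)$. We write $\opt_\varphi(\F,m)$ when $m$ is fixed. When $\varphi(t)=t^p$, we use the subscript $p$ and speak of the $p$-error.

Past work on $[0,1]$ has centered on power losses and the classes $\F_q$ of absolutely continuous functions with $\|f'\|_q\le1$. The paper \cite{kl} showed that $\opt_p(\F_q)$ equals $1$ for $p,q\ge2$ and is infinite if $p=1$ or $q=1$. Long \cite{long} proved that $\opt_1(\F_q,m)=\Theta(\sqrt{\log m})$ for $q\ge2$. For $\varepsilon\in(0,1)$, Geneson and Zhou \cite{gz} obtained the two rates
\[ \opt_{1+\varepsilon}(\F_q)=\Theta(\varepsilon^{-1/2})\quad(q\ge2),\qquad \opt_2(\F_{1+\varepsilon})=\Theta(\varepsilon^{-1}). \]
Xie \cite{xie} then proved that $\opt_{1+\delta}(\F_{1+\varepsilon})=O(\min(\delta,\varepsilon)^{-1})$ for $\delta,\varepsilon\in(0,1)$, so $\opt_p(\F_q)$ is finite exactly when $p,q>1$. These results do not locate the point where learning becomes impossible. Many losses lie between $t$ and all of the $t^{1+\varepsilon}$, and many classes lie between $\F_1$ and all of the $\F_{1+\varepsilon}$.

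We show that the two rates in \cite{gz} come from the two terms of one formula, which covers this whole range. For absolutely continuous $f$, define
\[ V_f(u)=\sup\left\{\int_E|f'| : E\subseteq[0,1],\ |E|\le u\right\},\qquad v_k(f)=V_f(2^{-k}). \]
Call a nonempty class $\F$ of absolutely continuous functions \textit{symmetric} if $f\in\F$ and $V_h\le V_f$ imply $h\in\F$. The class $\{f:\|f'\|\le1\}$ is symmetric for every rearrangement-invariant Banach function norm \cite[Chapter 2, Theorem 4.6]{bs}. In particular, $\F_q$ is symmetric for $1\le q\le\infty$. Given a loss $\varphi$, set $\alpha(0)=\beta(0)=0$ and, for $s>0$,
\[ \alpha(s)=s\sup_{0<t\le s}\frac{\varphi(t)}{t},\qquad \beta(s)=s\left(\int_0^s\frac{\varphi(t)^2}{t^3}\,dt\right)^{1/2}. \]
These may be infinite. Finally, define
\[ W_\varphi[f]=\sum_{k\ge1}\left(\alpha(v_k(f))+\frac{\beta(v_k(f))}{\sqrt k}\right),\qquad W_\varphi(\F)=\sup_{f\in\F}W_\varphi[f], \]
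and write $c\F=\{cf:f\in\F\}$. Our main result is the following.

\begin{thm}\label{main}
Let $C=2^{20}$. For every loss $\varphi$ and every symmetric class $\F$, we have
\[ W_\varphi(C^{-1}\F)\le\opt_\varphi(\F)\le\mathscr L_\varphi(\LIN,\F)\le W_\varphi(C\F), \]
where $\LIN$ is the linear interpolation algorithm.
\end{thm}

Call $\varphi$ \textit{doubling} if there is a constant $D$ with $\varphi(2t)\le D\varphi(t)$ for all $t$. In that case Theorem \ref{main} says that $\opt_\varphi(\F)=\Theta(W_\varphi(\F))$, with constants depending only on $D$. For $\varphi(t)=t^p$ with $p>1$, we have $\alpha(s)=s^p$ and $\beta(s)=s^p/\sqrt{2p-2}$. The rate $\varepsilon^{-1/2}$ comes from $\beta$, and the rate $\varepsilon^{-1}$ comes from $\alpha$.

Our first application says exactly which losses can replace $t^{1+\varepsilon}$.

\begin{thm}\label{losstest}
For any loss $\varphi$ and $1<q\le\infty$, $\opt_\varphi(\F_q)$ is finite if and only if $\int_0^1\varphi(t)^2t^{-3}\,dt<\infty$.
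\end{thm}

For example, the loss $\varphi(t)=t/\ln^c(2+1/t)$ with $c\ge0$ gives a finite total exactly when $c>\frac12$. General losses were studied by Attias et al.\ \cite{attias}, who characterized the optimum by a supremum over scaled Littlestone trees, and by Doron-Arad, Mehalel, and Mossel \cite{dmm}, who bounded that supremum by an entropy integral. For bounded Lipschitz functions and the loss in this example, the entropy integral converges only when $c>1$.

Our second application says how far the condition $f'\in L^{1+\varepsilon}$ can be weakened. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and not identically zero, with $\Phi(0)=0$. Let $\F_\Phi$ be the class of absolutely continuous $f$ with $\int_0^1\Phi(|f'|)\le1$.

\begin{thm}\label{orlicz}
For any doubling loss $\varphi$, $\opt_\varphi(\F_\Phi)$ is finite if and only if
\[ \limsup_{y\to\infty}\left(\alpha\!\left(\frac{y}{\Phi(y)}\right)\ln y+\beta\!\left(\frac{y}{\Phi(y)}\right)\sqrt{\ln y}\right)<\infty. \]
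In particular, for $p>1$, $\opt_p(\F_\Phi)$ is finite if and only if $\Phi(y)=\Omega(y(\ln y)^{1/p})$ as $y\to\infty$.
\end{thm}

Thus the separate conditions $p>1$ and $q>1$ become linked on a finer scale. With $\Phi(y)=y\ln^c(2+y)$ and $p>1$, the $p$-error is finite exactly when $cp\ge1$.

The paper \cite{gz} also asked about $\opt_p(\F_q,m)$ for $p\in(1,2)$, and about the class $\mathcal P_{q,m}$ of polynomials in $\F_q$ of degree at most $m$. It observed that $\opt_p(\mathcal P_{q,m})\le\opt_p(\F_q,m)$. We find the order of both sides. Let $q^*=q/(q-1)$, where $1/0=\infty$ and $\infty^*=1$.

\begin{thm}\label{poly}
Let $p\in[1,2]$, $q\in[1,\infty]$, and $m\ge2$. Put $a=\min\{q^*,m\}$, $b=\min\{q^*,\log_2m\}$, and $\ell=\min\{\frac1{p-1},\log_2m\}$. Then
\[ \opt_p(\F_q,m)=\Theta(a+\sqrt{a\ell})\qquad\text{and}\qquad\opt_p(\mathcal P_{q,m})=\Theta(b+\sqrt{b\ell}), \]
where the constants are absolute.
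\end{thm}

So the inequality from \cite{gz} is sharp up to a constant factor when $q^*=O(\log m)$, while for $q=1$ its two sides are $\Theta(\log m)$ and $\Theta(m)$.

Our lower bound builds on two known adversaries: the binary search of \cite{kl,gz}, and the staged perturbation of midpoints that skips steep intervals, from \cite{long,gz}. We organize the stages by the rise of an interval instead of its length, control the slopes by entropy, and run many copies with different slope limits. For the upper bound, we follow \cite{kl} in tracking a convex functional of the interpolant, and we follow \cite{xie} in separating errors that are large relative to the local rise from those that are small. We use a different functional for each range of slopes. The norm $(\sum_kv_k^p)^{1/p}$ that arises for power losses is known in the theory of function spaces; see \cite{lnt} for a use of the case $p=2$.

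Section \ref{sym} treats an unbounded number of trials. Subsections \ref{low} and \ref{up} prove the two halves of Theorem \ref{main}, and Subsection \ref{fin} deduces Theorems \ref{losstest} and \ref{orlicz}. Section \ref{bdd} extends the formula to $m$ trials and proves Theorem \ref{poly}. Section \ref{open} lists some remaining questions.

\section{Results for symmetric classes}\label{sym}

For a finite nonempty set $S$ of points on the graph of $f$, let $f_S$ join consecutive points of $S$ by line segments and extend as a constant on each side. On each trial $i\ge1$, the algorithm LININT of \cite{kl} guesses $f_S(x_i)$, where $S$ consists of the points revealed so far.

If $f^*$ is the nonincreasing rearrangement of $|f'|$, then $V_f(u)=\int_0^{\min(u,1)}f^*$. Hence $V_f$ is nondecreasing, $V_f(u)/u$ is nonincreasing, and $v_k(f)\to0$. The ratios $\alpha(s)/s$ and $\beta(s)/s$ are nondecreasing, so
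\begin{equation}\label{scale}
c\,\alpha(s)\le\alpha(cs),\qquad c\,\beta(s)\le\beta(cs),\qquad c\,W_\varphi[f]\le W_\varphi[cf]\qquad\text{for }c\ge1.
\end{equation}
Replacing $\varphi(t)$ by $\varphi(\rho t)$ replaces $\alpha(s)$ and $\beta(s)$ by $\alpha(\rho s)$ and $\beta(\rho s)$. In particular, if $\varphi$ is doubling, then so are $\alpha$ and $\beta$, with the same constant. For $K>0$, define
\[ G(s,K)=K\alpha(s)+\sqrt K\,\beta(s). \]
Grouping the indices $k$ into the blocks $[2^r,2^{r+1})$, and then into the blocks $(2^{r-1},2^r]$, gives
\begin{equation}\label{condense}
W_\varphi[f]\le\sum_{r\ge0}G(v_{2^r}(f),2^r)\le2W_\varphi[f].
\end{equation}

\subsection{Lower bounds for $\opt_\varphi(\F)$}\label{low}

The adversary keeps a partition of $[0,1]$ into finitely many dyadic intervals, called \textit{cells}, and a continuous nondecreasing function $h$ that is linear on each cell. The \textit{rise} of a cell is the increase of $h$ across it. The free trial has input $0$, and every later trial is a move.

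In a \textit{move of size $\lambda\ge0$} at a cell of rise $w\ge2\lambda$, the adversary asks for the value at the midpoint $x$. It reveals whichever of $h(x)\pm\lambda$ is farther from the guess, splits the cell at $x$, and updates $h$ on the two halves. The error is at least $\lambda$, and the halves have rises $\frac w2+\lambda$ and $\frac w2-\lambda$ in some order. Values at endpoints of cells never change, so the final $h$ agrees with everything revealed.

A strategy \textit{forces $T$} if it makes finitely many moves and the sum of $\varphi(\lambda)$ over them is at least $T$, whichever signs occur. In the next three lemmas, $K$ is a positive integer, and the adversary starts with $h(x)=x$ and a single cell.

\begin{lem}\label{binary}
For $0<t\le\frac12$, the adversary can force $\frac{K\varphi(t)}{4t}$ while keeping $h'\le2^K$.
\end{lem}

\begin{proof}
Let $n$ be the power of $2$ with $\frac1{4t}<n\le\frac1{2t}$. Use moves of size $0$ to create $n$ cells of rise $\frac1n$. Then play $K$ rounds, in each of which every cell of positive rise receives a move of size $\frac1{2n}\ge t$. Such a move makes one half flat and doubles the slope of the other. There are $Kn$ of these moves.
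\end{proof}

The second strategy spends the same allowance of slope on a long series of small perturbations.

\begin{lem}\label{stages}
Suppose that $\theta_0,\ldots,\theta_{L-1}\in[0,\frac12]$ and $\sum_i\theta_i^2\le\frac K4$. Let $\lambda_i=\frac12\theta_i4^{-i}$. Then the adversary can force $\sum_i4^{i-1}\varphi(\lambda_i)$ while keeping $h'\le2^{K+3}$. It makes fewer than $4^L$ moves, and all of its inputs are multiples of $2^{-5L}$.
\end{lem}

\begin{proof}
Play stages $i=0,\ldots,L-1$, maintaining that every cell has rise at least $4^{-i}$ when stage $i$ begins. In stage $i$, first use moves of size $0$ until every rise lies in $[4^{-i},2\cdot4^{-i})$. Call a cell \textit{steep} if its slope exceeds $2^{K+2}$, and make one move of size $\lambda_i$ at each cell that is not steep. Afterwards every rise is at least $\frac124^{-i}-\lambda_i\ge4^{-i-1}$, as required.

A move of size $\lambda_i$ at a cell of rise $w$ multiplies the slope by $1\pm\theta$ on the two halves, where $\theta=2\lambda_i/w\le\theta_i$. Thus $h'\le2^{K+3}$ throughout. Since $\int_0^1h'=1$, we may write
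\[ H=\int_0^1h'\ln h'=\int_0^1(h'\ln h'-h'+1), \]
where the second integrand is nonnegative. Initially $H=0$. By the inequality $\ln(1+z)\le z$, the move above increases $H$ by
\[ \frac w2\big((1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\big)\le w\theta^2. \]
The rises sum to $1$, so $H\le\sum_i\theta_i^2\le\frac K4$ at all times. On a steep cell, the second integrand is at least $h'((K+2)\ln2-1)\ge\frac K2h'$. Hence the steep cells have total rise at most $\frac12$. The other cells in stage $i$ each have rise less than $2\cdot4^{-i}$, so there are at least $4^{i-1}$ of them. This gives the stated total.

Every final cell has rise at least $4^{-L}$, so there are at most $4^L$ final cells. Every move leaves each half with at most $\frac34$ of the rise. Since $(\frac34)^5<\frac14$, no cell results from more than $5L$ halvings.
\end{proof}

Next we fit the sizes $\lambda_i$ to the loss. This takes some care, since $\varphi$ need not be convex or doubling.

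\begin{lem}\label{block}
The adversary can force any $T<G(2^{-11},K)$ while keeping $h'\le2^{K+3}$.
\end{lem}

\begin{proof}
Let $U$ be the supremum of the totals that can be forced with $h'\le2^{K+3}$. Put $c_j=4^j\varphi(4^{-j})$ for $j\ge2$. Lemma \ref{binary} gives $K\alpha(\frac1{16})\le U$ and $Kc_j\le4U$. Bounding $\varphi$ by $\varphi(4^{-j})$ on $[4^{-j-1},4^{-j}]$ gives
\begin{equation}\label{betasum}
\beta\!\left(\tfrac1{16}\right)^2\le\frac{15}{512}\sum_{j\ge2}c_j^2\le\frac1{25}\sum_{j\ge2}c_j^2.
\end{equation}
Fix $J\ge2$ and let $N=(\sum_{j=2}^Jc_j^2)^{1/2}$. We claim that $U\ge\sqrt KN/384$. Assume that $N>0$, and set $a_j=\frac{\sqrt Kc_j}{4N}$ for $2\le j\le J$, so that $\sum_ja_j^2=\frac K{16}$. If some $a_j>\frac14$, then $U\ge Kc_j/4>\sqrt KN/4$. So assume that all $a_j\le\frac14$.

Call $j$ \textit{good} if $a_j\ge4^{-j}$. The other indices contribute at most $\sum_{j\ge2}16^{-j}<\frac K{32}$ to $\sum_ja_j^2$, so the good ones contribute at least $\frac K{32}$. Assign each good $j$ to the integer $i\ge0$ for which
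\[ 4^{i-j}\le a_j<4^{i-j+1}. \]
Let $I$ be the set of integers $i$ that occur, and let $j(i)$ be the least index assigned to $i$. If $j(i)+d$ is also assigned to $i$, where $d\ge1$, then $a_{j(i)+d}<4^{1-d}a_{j(i)}$. The indices assigned to $i$ therefore contribute at most $3a_{j(i)}^2$, and so $\sum_{i\in I}a_{j(i)}^2\ge\frac K{96}$.

Set $\theta_i=2\cdot4^{i-j(i)}\le2a_{j(i)}$ for $i\in I$, and $\theta_i=0$ otherwise. These numbers satisfy the hypotheses of Lemma \ref{stages}, and $\lambda_i=4^{-j(i)}$ for $i\in I$. Hence
\[ U\ge\sum_{i\in I}4^{i-1-j(i)}c_{j(i)}\ge\frac1{16}\sum_{i\in I}a_{j(i)}c_{j(i)}=\frac{N}{4\sqrt K}\sum_{i\in I}a_{j(i)}^2\ge\frac{\sqrt KN}{384}, \]
which proves the claim. Letting $J\to\infty$ and using (\ref{betasum}), we get $\sqrt K\beta(\frac1{16})\le77U$. Thus $G(\frac1{16},K)\le2^7U$, and (\ref{scale}) gives $G(2^{-11},K)\le U$.
\end{proof}

We now run copies of this strategy on separate intervals. Their rises are chosen to decrease geometrically, which keeps the combined function in the class.

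\begin{thm}\label{lower}
Let $f$ be absolutely continuous and $T<W_\varphi[2^{-20}f]$. From a suitable starting function, the adversary can force $T$ so that the final function $h$ always satisfies $V_h\le V_f$. Consequently, $\opt_\varphi(\F)\ge W_\varphi(2^{-20}\F)$ for every symmetric class $\F$.
\end{thm}

\begin{proof}
We may assume that $f$ is not constant. For $r\ge0$, let $u_r=2^{-2^r}$, and let $\mu_r$ be the integer power of $2$ with $\mu_r\le V_f(u_r)<2\mu_r$. The sequence $\mu_r$ is nonincreasing and tends to $0$. Let $R=\{r:\mu_{r+1}<\mu_r\}$, so the numbers $\mu_r$ with $r\in R$ are distinct. Let $K_r=\lceil2^{r-1}\rceil$, and note that $r+K_r\le2^r$.

Fix a finite set $R_0\subseteq R$. Start with a function that is linear with rise $\mu_r/32$ on the cell $I_r=[2^{-r-1},2^{-r}]$ for each $r\in R_0$, and has slope $0$ elsewhere. On each such $I_r$, run a rescaled copy of Lemma \ref{block} with parameter $K_r$ and loss $t\mapsto\varphi(\mu_rt/32)$. This forces any total below $G(2^{-16}\mu_r,K_r)$, and on $I_r$ we have
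\[ h'\le\frac{\mu_r}{32}\cdot2^{r+1}\cdot2^{K_r+3}\le\frac{V_f(u_r)}{2u_r}. \]

Let $u>0$ and $|E|\le u$. The numbers $\mu_r$ with $r\in R_0$ and $u_r\le u$ are distinct powers of $2$ that are at most $V_f(u)$. So the corresponding intervals contribute at most $V_f(u)/16$ to $\int_Eh'$. On the remaining intervals, $h'\le V_f(u)/(2u)$, so they contribute at most $V_f(u)/2$. Hence $V_h\le V_f$.

Since $R_0$ was arbitrary, the adversary can force any total below $\sum_{r\in R}G(2^{-16}\mu_r,K_r)$. For any $r\ge0$, the least $r'\in R$ with $r'\ge r$ has $\mu_{r'}=\mu_r$. Moreover $G(s,2^r)\le2^{(r-r')/2}G(s,2^{r'})$, and $\sum_{d\ge0}2^{-d/2}<4$. Using also (\ref{condense}) and (\ref{scale}), we obtain
\begin{align*}
\sum_{r\in R}G(2^{-16}\mu_r,K_r)&\ge\frac12\sum_{r\in R}G(2^{-16}\mu_r,2^r)\ge\frac18\sum_{r\ge0}G(2^{-16}\mu_r,2^r)\\
&\ge\frac18W_\varphi[2^{-17}f]\ge W_\varphi[2^{-20}f].\qedhere
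\end{align*}
\end{proof}

Randomization does not allow the learner to escape this bound. If the signs are chosen by independent fair coins, then a move of size $\lambda$ costs any randomized learner at least $\varphi(\lambda)/2$ in expectation.

\subsection{Upper bounds for $\opt_\varphi(\F)$}\label{up}

We first analyze LININT on an absolutely continuous target $g$ satisfying
\begin{equation}\label{increasing}
M=g(1)-g(0)>0\qquad\text{and}\qquad g'\ge M/2\ \text{ almost everywhere}.
\end{equation}
Fix the inputs, which we may take to be distinct since a repeated input causes no error. Write $v_k=v_k(g)$, and let $e_i$ be the absolute error on trial $i\ge1$.

Call trial $i$ \textit{interior} if there are earlier inputs on both sides of $x_i$, and \textit{exterior} otherwise. The \textit{gap} of an interior trial is the interval between the nearest earlier inputs on the two sides. The point $x_i$ cuts the gap into two parts, and we let $w_i>0$ be the smaller of the rises of $g$ across them. Put $z_k=2^{k-2}M$. An interior trial has \textit{level $k$} if the mean slope of $g$ on its gap lies in $[z_k,2z_k)$. By (\ref{increasing}), every level is at least $1$.

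\begin{lem}\label{energy}
For each $k\ge1$, the sum of $\frac{e_i^2}{\max(w_i,e_i)}$ over the trials of level $k$ is at most $135v_k$.
\end{lem}

\begin{proof}
Let $z=z_k$ and $\Psi(y)=\frac{y^2}{y+z}=y-z+\frac{z^2}{y+z}$ for $y\ge0$. Then $0\le\Psi(y)\le\min(y,y^2/z)$, and
\begin{equation}\label{bregman}
\Psi(y_1)-\Psi(y)-\Psi'(y)(y_1-y)=\frac{z^2}{(y+z)^2}\cdot\frac{(y_1-y)^2}{y_1+z}\ge0.
\end{equation}
We track the potential $\int_0^1\Psi(g_S')$ as the set $S$ of revealed points grows. It starts at $0$, and exterior trials do not decrease it. Let $g^*$ be the nonincreasing rearrangement of $g'$, and let $u=2^{-k}$. By Jensen's inequality, the potential never exceeds
\[ \int_0^1\Psi(g')\le\int_0^ug^*+\frac{g^*(u)}z\int_u^1g^*\le v_k+4ug^*(u)\le5v_k. \]

Consider an interior trial $i$ whose gap has mean slope $y$. Let its two parts have lengths $a_1,a_2$ and mean slopes $y_1,y_2$, labeled so that $w_i=a_1y_1$. Then $a_1(y_1-y)=-a_2(y_2-y)=\pm e_i$. The potential increases by
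\[ a_1\Psi(y_1)+a_2\Psi(y_2)-(a_1+a_2)\Psi(y)\ge\frac{z^2}{(y+z)^2}\cdot\frac{e_i^2}{w_i+a_1z}\ge0, \]
because the linear terms cancel when (\ref{bregman}) is applied to both parts. If the trial has level $k$, then $z\le y<2z$ and $a_1z\le a_1y\le w_i+e_i$. In that case the increase is at least $\frac{e_i^2}{27\max(w_i,e_i)}$. Summing over these trials proves the lemma.
\end{proof}

Call an interior trial \textit{small} if $e_i\le w_i$, and \textit{large} otherwise. The small trials account for the function $\beta$.

\begin{lem}\label{small}
For each integer $K\ge1$, the small trials with level in $[K,2K)$ have total loss at most $12\sqrt K\beta(8v_K)$.
\end{lem}

\begin{proof}
Throughout the proof we consider only these trials. Let $E$ be the union of their gaps. Any two gaps are nested or have disjoint interiors, and each has mean slope at least $z_K$. Summing over the maximal gaps gives $|E|\le M/z_K=4\cdot2^{-K}$. Hence $|g(E)|=\int_Eg'\le4v_K$.

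Since $g$ is increasing, $g(x_i)$ is at distance at least $w_i$ from all earlier revealed values. For $\lambda>0$, take the open intervals of length $\lambda$ centered at the values $g(x_i)$ with $w_i\ge\lambda$. They are disjoint and lie in $g(E)$, so there are at most $4v_K/\lambda$ of them. Thus the $n^{\text{th}}$ largest $w_i$ is at most $4v_K/n$. In particular, every $e_i$ is at most $4v_K$.

Let $e_{(1)}\ge e_{(2)}\ge\cdots$ be the errors in sorted order. The rearrangement inequality and Lemma \ref{energy} give
\[ \sum_nne_{(n)}^2\le4v_K\sum_i\frac{e_i^2}{w_i}\le540Kv_K^2. \]
Let $N(t)$ be the number of trials with $2e_i\ge t$. Since $N(t)^2=\sum_{n\le N(t)}(2n-1)$, we have
\[ \int_0^\infty tN(t)^2\,dt=\sum_n(2n-1)\cdot2e_{(n)}^2\le2160Kv_K^2. \]
Finally, $\varphi(e_i)\le2\int_{e_i}^{2e_i}\varphi(t)\frac{dt}t$. By the Cauchy--Schwarz inequality,
\[ \sum_i\varphi(e_i)\le2\int_0^{8v_K}\frac{\varphi(t)}{t^{3/2}}\cdot t^{1/2}N(t)\,dt\le2\cdot\frac{\beta(8v_K)}{8v_K}\cdot\sqrt{2160K}\,v_K\le12\sqrt K\beta(8v_K).\qedhere \]
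\end{proof}

These lemmas give a bound for each individual target.

\begin{thm}\label{upper}
For every absolutely continuous $f$ and every $\sigma$, we have $\mathscr L_\varphi(\LIN,f,\sigma)\le W_\varphi[2^{13}f]$.
\end{thm}

\begin{proof}
First let $g$ satisfy (\ref{increasing}). By the definition of $\alpha$, errors with sum at most $s$ have total loss at most $\alpha(s)$. The exterior errors are the rises of $g$ across intervals with disjoint interiors, so they sum to at most $M\le2v_1$. By Lemma \ref{energy}, the errors on large trials of level $k$ sum to at most $135v_k$. Applying Lemma \ref{small} with $K=2^r$, and then (\ref{condense}) and (\ref{scale}), we get
\begin{align*}
\mathscr L_\varphi(\LIN,g,\sigma)&\le\alpha(2v_1)+\sum_{k\ge1}\alpha(135v_k)+12\sum_{r\ge0}2^{r/2}\beta(8v_{2^r})\\
&\le2W_\varphi[135g]+24W_\varphi[8g]\le W_\varphi[540g].
\end{align*}

A constant $f$ causes no errors, so suppose that $f$ is not constant. Define
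\[ g_\pm(x)=2\int_0^x\big(\max(\pm f',0)+V_f(1)\big). \]
Both functions satisfy (\ref{increasing}). Since $uV_f(1)\le V_f(u)$ for $u\le1$, we have $V_{g_\pm}\le4V_f$. Also $f=f(0)+\frac12(g_+-g_-)$. The guesses of LININT are linear in the target and exact for constants, so each error for $f$ is at most the larger of the corresponding errors for $g_+$ and $g_-$. Hence
\[ \mathscr L_\varphi(\LIN,f,\sigma)\le2W_\varphi[2160f]\le W_\varphi[2^{13}f].\qedhere \]
\end{proof}

Theorems \ref{lower} and \ref{upper} together prove Theorem \ref{main}.

\subsection{Exact conditions for finite loss}\label{fin}

For $0<t\le s$, we have $\int_t^{2t}\varphi(u)^2u^{-3}\,du\ge\frac38(\varphi(t)/t)^2$, and so $\alpha(s)\le\beta(2s)$. It follows that there are two possibilities. If $\int_0^1\varphi(t)^2t^{-3}\,dt$ diverges, then $\beta(s)=\infty$ for all $s>0$. If it converges, then $\alpha(s)+\beta(s)=O(s)$ on every bounded interval.

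\begin{proof}[Proof of Theorem \ref{losstest}]
If the integral diverges, then $W_\varphi(C^{-1}\F_q)=\infty$. Suppose that it converges. H\"older's inequality gives $v_k(f)\le2^{-k/q^*}$ for $f\in\F_q$, so $W_\varphi(C\F_q)=O(\sum_k2^{-k/q^*})<\infty$. In both cases Theorem \ref{main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{orlicz}]
The function $\Phi$ is an integral of the functions $\max(y-c,0)$ against a positive measure on $c\ge0$, and $\int\max(|f'|-c,0)=\sup_u(V_f(u)-cu)$. Hence $\F_\Phi$ is symmetric. Since $\varphi$ is doubling, it suffices to decide when $W_\varphi(\F_\Phi)$ is finite. For large $y$, the ratio $\rho(y)=y/\Phi(y)$ is finite and nonincreasing. The condition in the theorem says that $G(\rho(y),\ln y)$ is bounded for large $y$.

For necessity, take $y$ large, and let $f$ have slope $y$ on $[0,1/\Phi(y)]$ and slope $0$ elsewhere. Then $f\in\F_\Phi$, and $v_k(f)=\rho(y)$ for $k\le\lfloor\log_2\Phi(y)\rfloor$. Since $\Phi(y)=\Omega(y)$, we have $\lfloor\log_2\Phi(y)\rfloor\ge\ln y$ for large $y$. Thus $W_\varphi[f]\ge G(\rho(y),\ln y)$.

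For sufficiency, choose $k_0\ge1$ so that, with $y_0=2^{k_0/2}$, we have $\rho(y)<\infty$ and $G(\rho(y),\ln y)\le B<\infty$ for all $y\ge y_0$. Then $\alpha(s)+\beta(s)=O(s)$ on bounded intervals. Let $f\in\F_\Phi$. Since $V_f(1)\le y_0+\rho(y_0)$, the terms of $W_\varphi[f]$ with $k<k_0$ are bounded independently of $f$.

Let $\pi$ be the measure with density $\Phi(|f'|)$, which has mass at most $1$. For $k\ge k_0$, let $Z_k=\rho(|f'|)$ where $|f'|>2^{k/2}$, and let $Z_k=0$ elsewhere. With $\zeta_k=\int Z_k\,d\pi$, we have $v_k(f)\le2^{-k/2}+\zeta_k$. Write $\gamma_k=\alpha+\beta/\sqrt k$. The set where $Z_k\ge\zeta_k/2$ contributes at least $\zeta_k/2$ to $\int Z_k\,d\pi$. If $\zeta_k>0$, then on this set (\ref{scale}) gives $\gamma_k(4Z_k)\ge\frac{2Z_k}{\zeta_k}\gamma_k(2\zeta_k)$. Therefore
\[ \gamma_k(v_k(f))\le\gamma_k(2\cdot2^{-k/2})+\gamma_k(2\zeta_k)\le O(2^{-k/2})+\int\gamma_k(4Z_k)\,d\pi. \]
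At a point where $|f'|\le y_0$, every $Z_k$ is zero. At a point where $|f'|=y>y_0$, we have $Z_k=0$ unless $k\le3\ln y$, and so
\[ \sum_{k\ge k_0}\gamma_k(4Z_k)\le4G(4\rho(y),\ln y)\le4D^2B, \]
where $D$ is the doubling constant. Integrating against $\pi$ bounds $W_\varphi[f]$ independently of $f$.

For $\varphi(t)=t^p$ with $p>1$, we have $G(s,\ln y)=\Theta(s^p\ln y)$ as $y\to\infty$, which gives the last statement.
\end{proof}

We can also approach both boundaries at once. Take $\varphi(t)=t/\ln^c(2+1/t)$ with $c>\frac12$. Then $\alpha=\varphi$, and $\beta(s)=\Theta(\varphi(s)\sqrt{\ln(1/s)})$ as $s\to0$. For $s_y=(\ln\ln y)^c/\ln y$, we get $G(s_y,\ln y)\to1$. By (\ref{scale}) and doubling, the condition in Theorem \ref{orlicz} is equivalent to $\rho(y)=O(s_y)$. So for this loss, $\opt_\varphi(\F_\Phi)$ is finite if and only if
\[ \Phi(y)=\Omega\!\left(\frac{y\ln y}{(\ln\ln y)^c}\right). \]

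\section{Bounded trials and bounded degree}\label{bdd}

Since Theorem \ref{main} allows discontinuous losses, it extends to $m$ trials by truncation. For $\tau>0$, let $\varphi_\tau(t)$ equal $\varphi(t)$ if $\varphi(t)\ge\tau$, and $0$ otherwise. Define
\[ W_\varphi(\F,m)=\inf_{\tau>0}\big(m\tau+W_{\varphi_\tau}(\F)\big). \]

\begin{thm}\label{horizon}
For every loss $\varphi$, symmetric class $\F$, and $m\ge1$, we have
\[ \tfrac12W_\varphi(C^{-1}\F,m)\le\opt_\varphi(\F,m)\le W_\varphi(C\F,m). \]
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{upper} and $\varphi\le\tau+\varphi_\tau$. For the lower bound, let $X=\opt_\varphi(\F,m)$, which we may assume is finite. Take $\tau>X/m$ and $T<W_{\varphi_\tau}(C^{-1}\F)$, and follow a strategy from Theorem \ref{lower} that forces $T$ for the loss $\varphi_\tau$. Present as trials only the first $m$ moves whose size $\lambda$ has $\varphi(\lambda)\ge\tau$. Perform all other moves privately with arbitrary signs, and repeat inputs at the end if fewer than $m$ trials were used.

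Every learner suffers loss at least $\min(m\tau,T)$, so $T\le X$. Hence $W_\varphi(C^{-1}\F,m)\le m\tau+X$. Now let $\tau$ decrease to $X/m$.
\end{proof}

The class $\mathcal P_{q,m}$ is not symmetric, so we prove Theorem \ref{poly} from the bound for individual targets and from the explicit strategies. For the rest of this section, $p,q,m,a,b,\ell$ are as in that theorem, and all implied constants are absolute.

\begin{lem}\label{pup}
Suppose that $K\ge1$ is real and $v_k(f)\le2\cdot2^{-k/K}$ for all $k\ge1$. Then the $p$-error of $\LIN$ on $f$ in $m$ trials is $O(K+\sqrt{K\ell})$.
\end{lem}

\begin{proof}
Errors below $1/m$ contribute at most $1$ in total. For the others, let $\varphi(t)=t^p$ for $t\ge1/m$, and $\varphi(t)=0$ otherwise. We have $\ell\ge1$ and $\int_{1/m}^1t^{2p-3}\,dt\le\ell$. So $\alpha(s)=O(s)$ and $\beta(s)=O(s\sqrt\ell)$ for $s\le2^{14}$. Now apply Theorem \ref{upper}, using $\sum_k2^{-k/K}=O(K)$ and $\sum_k2^{-k/K}k^{-1/2}=O(\sqrt K)$.
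\end{proof}

\begin{lem}\label{plow}
Let $K\le q^*$ and $L\le\frac1{p-1}$ be positive integers. The adversary can force $p$-error $\Omega(K+\sqrt{KL})$ with a final function in $\F_q$. It makes at most $\max(K,4^L)$ moves, and its inputs are multiples of $2^{-\max(K,5L)}$.
\end{lem}

\begin{proof}
If $K\ge L$, use Lemma \ref{binary} with $t=\frac12$, which makes $K$ moves of size $\frac12$. If $K<L$, use Lemma \ref{stages} with every $\theta_i=\frac12\sqrt{K/L}$. Then $\lambda_i=4^{-i-1}\sqrt{K/L}\ge8^{-L}$, so $\lambda_i^p\ge\lambda_i/8$ and
\[ \sum_{i<L}4^{i-1}\lambda_i^p\ge\frac{\sqrt{KL}}{128}. \]
In both cases $\|h'\|_1=1$ and $\|h'\|_\infty\le2^{K+3}$, so $\|h'\|_q\le2^{(K+3)/q^*}\le16$. Scale the whole construction by $\frac1{16}$.
\end{proof}

The learner sees exact values, so we need polynomials that interpolate the adversary's data and do not merely approximate it.

\begin{lem}\label{interp}
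For every $h\in\F_q$ and integer $N\ge1$, there is a polynomial $P$ of degree at most $33N^2$ with $\|P'\|_q\le2$ and $P(i/N)=h(i/N)$ for $0\le i\le N$.
\end{lem}

\begin{proof}
Let $\nu=16N^2$, and let $\kappa(x)=c(1-x^2)^\nu$ be the Landau kernel on $[-1,1]$, normalized to have integral $1$. Integrating $(1-x^2)^\nu\ge1-\nu x^2$ over $|x|\le\nu^{-1/2}$ shows that $c\le\sqrt\nu$. Hence $\int_{-1}^1|x|\kappa(x)\,dx=\frac c{\nu+1}\le\frac1{4N}$. For $1\le i,j\le N$, let $I_i=[\frac{i-1}N,\frac iN]$ and
\[ Q_{ij}=N\int_{I_i}\int_{I_j}\kappa(x-u)\,du\,dx. \]
The matrix $Q$ is symmetric and nonnegative, its row sums are at most $1$, and
\[ Q_{ii}=\int_{-1}^1\max(1-N|x|,0)\,\kappa(x)\,dx\ge\frac34. \]
So every absolute row sum and column sum of $\mathrm{Id}-Q$ is at most $\frac12$. By Schur's test, $\mathrm{Id}-Q$ has norm at most $\frac12$ for the $q$-norm on $\mathbb R^N$. Thus $Q$ has an inverse of norm at most $2$.

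Identify vectors in $\mathbb R^N$ with step functions on the intervals $I_i$. Let $y_i$ be the mean of $h'$ on $I_i$, and let $z=Q^{-1}y$. Then $\|z\|_q\le2\|y\|_q\le2$. Define $P$ on $[0,1]$ by $P(0)=h(0)$ and $P'(x)=\int_0^1\kappa(x-u)z(u)\,du$. This is a polynomial of degree at most $2\nu+1\le33N^2$, and $\|P'\|_q\le2$ by Young's inequality. The mean of $P'$ on $I_i$ is $(Qz)_i=y_i$, so $P$ agrees with $h$ at every multiple of $1/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}]
We begin with the upper bounds. For $f\in\F_q$ we have $v_k(f)\le2^{-k/q^*}$. If $q^*\le m$, apply Lemma \ref{pup} with $K=q^*$. Otherwise $a=m$, and it suffices to note that each error of LININT is at most $\|f'\|_1\le1$.

For $f\in\mathcal P_{q,m}$, the learner follows LININT until it has seen $m+1$ distinct inputs, after which it knows $f$. The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ is bounded by $\sqrt{2j+1}$. Expanding $f'$ in this basis gives $\|f'\|_\infty\le\sum_{j<m}(2j+1)\|f'\|_1\le m^2$. So for $K_0=2\log_2m$,
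\[ v_k(f)\le\min(1,m^22^{-k})\le(m^22^{-k})^{1/K_0}=2\cdot2^{-k/K_0}. \]
Now apply Lemma \ref{pup} with $K=\min(q^*,K_0)$.

For the lower bounds, the targets $\pm x$ show that both optima are at least $1$. We may therefore assume that $m$ exceeds any fixed absolute constant. For $\opt_p(\F_q,m)$, apply Lemma \ref{plow} with $K=\lfloor a\rfloor$ and $L=\lfloor\min(\frac1{p-1},\frac12\log_2m)\rfloor$.

For $\mathcal P_{q,m}$, let $d=\lfloor\frac12\log_2\frac m{33}\rfloor\ge5$. Apply Lemma \ref{plow} with $K=\lfloor\min(q^*,d)\rfloor$ and $L=\lfloor\min(\frac1{p-1},\frac d5)\rfloor$, and scale the construction by $\frac12$. All inputs are multiples of $2^{-d}$. By Lemma \ref{interp} with $N=2^d$, the revealed values belong to a member of $\mathcal P_{q,m}$. Since $K=\Theta(b)$ and $L=\Theta(\ell)$, the proof is complete.
\end{proof}

\section{Discussion and open problems}\label{open}

Theorems \ref{main} and \ref{horizon} determine the optimal loss for every symmetric class up to a constant rescaling, with or without a limit on the number of trials. For general losses, the constant cannot be moved outside $W_\varphi$. For instance, if $\varphi$ is the indicator of $t>\frac34$, then $W_\varphi(\F_1)=\infty$. However, a learner that guesses the average of the largest and smallest revealed values makes at most one error above $\frac34$ on $\F_1$, since after such an error the revealed values span more than $\frac34$. We made no attempt to optimize $C=2^{20}$, and it would be interesting to know the least $c$ such that $\mathscr L_\varphi(\LIN,\F)\le\opt_\varphi(c\F)$ for all losses and symmetric classes.

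Our lower bound uses symmetry to place steep parts of the target wherever it needs them. This is not possible under a weighted constraint such as $\int_0^1|f'(x)|^q\omega(x)\,dx\le1$, and we do not know a formula that covers all weights and all losses. The same question can be asked for the unbounded domains considered in \cite{gsw}.

Finally, the multi-variable construction of \cite{gz} applies to any symmetric class $\F$: take the functions on $[0,1]^d$ whose restrictions to axis-parallel lines all lie in $\F$. Is there an analogue of $W_\varphi$ for these classes, and is a single algorithm again optimal for all losses and all $\F$?

\begin{thebibliography}{9}

\bibitem{attias} I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas, Optimal learners for realizable regression: PAC learning and online learning. NeurIPS 2023. arXiv:2307.03848.

\bibitem{bs} C. Bennett and R. Sharpley, \textit{Interpolation of Operators}. Academic Press, 1988.

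\bibitem{dmm} I. Doron-Arad, I. Mehalel, and E. Mossel, Online realizable regression and applications for ReLU networks. COLT 2026. arXiv:2602.19172.

\bibitem{gsw} J. Geneson, K. Singh, and A. Wang, Online learning of smooth functions on $\mathbb R$. arXiv:2604.03525 (2026).

\bibitem{gz} J. Geneson and E. Zhou, Online learning of smooth functions. \textit{Theoretical Computer Science} (2023). arXiv:2301.01434.

\bibitem{kl} D. Kimber and P. M. Long, On-line learning of smooth functions of a single variable. \textit{Theoretical Computer Science} 148 (1995), 141--156.

\bibitem{long} P. M. Long, Improved bounds about on-line learning of smooth functions of a single variable. \textit{Theoretical Computer Science} 241 (2000), 25--35.

\bibitem{lnt} M. C. Lopes Filho, H. J. Nussenzveig Lopes, and E. Tadmor, Approximate solutions of the incompressible Euler equations with no concentrations. \textit{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 17 (2000), 371--412.

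\bibitem{xie} W. Xie, Worst-case error bounds for online learning of smooth functions. COLT 2026, PMLR 336, 6858--6884. arXiv:2502.16388.

\end{thebibliography}

\end{document}
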